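# Sharp conditions on the constraint relaxation for the convergence of a shifted barrier method to the analytic center

Claude

*Autonomous unpublished manuscript*

**Abstract:** A shifted barrier method relaxes the constraints $c(x)\ge0$ into $c(x)+r\ge0$ and drives $r\in\mathbb R^m$ to zero together with the barrier parameter $\mu$. We determine the rates for which the primal iterates converge to the analytic center of the optimal set. The problems are convex, with Lipschitz gradients, a strongly convex Lagrangian and a strictly complementary solution, and the barrier problems are solved with sufficient accuracy. For $r>0$, and without any constraint qualification, the center is reached if the square of the largest of the numbers $\mu,r_1,\dots,r_m$ is negligible with respect to the smallest. For $m\ge3$ and every sequence of parameters violating this condition, we construct a problem in two variables on which the iterates do not converge. Under Slater's condition, the exact requirement is $\|r\|=o(\sqrt\mu)$. For $r=\mu^\theta d$ with $d>0$, the general condition reads $1/2<\theta<2$. Infinite differentiability does not enlarge this range, but it guarantees convergence to some solution exactly when $\theta\ge1/2$.

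**Key-words:** analytic center, central path, convex programming, counterexample, infeasible iterates, interior point algorithm, o-minimality, shift variables.

## 1 Introduction

We consider the problem

$$\min f(x)\quad\text{subject to}\quad c(x)\ge0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and the components of $c:\mathbb R^n\to\mathbb R^m$ are concave. Its Lagrangian is $\ell(x,\lambda)=f(x)-\lambda^\top c(x)$. When a strictly feasible point is unknown or does not exist, one can relax the constraints by a vector $r$ and minimize

$$F(x):=\frac{f(x)}{\mu}-\sum_{i=1}^m\log\big(c_i(x)+r_i\big) \tag{1.2}$$

for a sequence of parameters $(\mu^j,r^j)\to0$ with $\mu^j>0$. We call such a sequence a *schedule*.

This is the outer loop of Algorithm A of Armand, Gilbert and Jan [1]. Its $j$th outer iteration ends at a triple $(x^j,s^j,\lambda^j)$ with $c(x^j)+s^j>0$, $\lambda^j>0$ and

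$$\|\nabla_x\ell(x^j,\lambda^j)\|\le\epsilon_l^j,\qquad \|\Lambda^j(c(x^j)+s^j)-\mu^je\|\le\epsilon_c^j,\qquad \|s^j-r^j\|\le\epsilon_s^j, \tag{1.3}$$

where $\Lambda^j=\operatorname{diag}(\lambda^j)$ and $e=(1,\dots,1)^\top$. Theorem 5.5 of [1] shows that these iterates converge to the analytic center of the optimal set. It assumes Lipschitz gradients, a strongly convex Lagrangian, strict complementarity, Slater's condition, tolerances that are $o(\mu^j)$, and $r^j=o(\mu^j)$. The last hypothesis excludes the relaxation proportional to $\mu$ that is suggested in the same paper. Our purpose is to find out exactly which schedules are admissible.

Our first contribution answers this question for the class of functions used in [1]. Let

$$M:=\max(\mu,|r_1|,\dots,|r_m|),\qquad \nu:=\min(\mu,r_1,\dots,r_m).$$

If $r^j>0$, Slater's condition can be removed, and $x^j$ converges to the analytic center as soon as

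$$(M^j)^2=o(\nu^j). \tag{1.4}$$

Under Slater's condition, $r^j$ may have any sign and (1.4) is replaced by $\|r^j\|^2=o(\mu^j)$. Neither condition can be weakened when $m\ge3$. For *each* schedule that violates it, there is a problem of the corresponding class on which $\{x^j\}$ has two distinct limit points.

Condition (1.4) can be understood as follows. The relaxation and the barrier displace the iterate by about $M$ across the active constraints. Curvature then changes the functions by about $M^2$, and this change depends on the position along the optimal set. It is harmless only if it is small in the units in which (1.2) measures the functions. These units are $\mu$ for the objective and, possibly, $r_i$ for the $i$th constraint.

Our second contribution concerns $C^\infty$ data, for which reaching the center and converging are different matters. We characterize both properties for relaxations $r=\rho(\mu)d$, where $d>0$ and $\rho$ is built from powers, exponentials and logarithms. For $r=\mu^\theta d$ and $m\ge3$, under Assumptions 2.1 and the tolerances of Assumption 3.1 below, the behavior of $\{x^j\}$ is the following.

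| Exponent | Lipschitz gradients | $C^\infty$ data |
|---|---|---|
| $0<\theta<1/2$ | may fail to converge | may fail to converge |
| $\theta=1/2$ | may fail to converge | converges, possibly off center |
| $1/2<\theta<2$ | converges to the center | converges to the center |
| $\theta\ge2$ | may fail to converge | converges, possibly off center |

Under Slater's condition, the last row becomes identical to the third and the others are unchanged. As in [1, Theorem 5.2], we suppose that the test (1.3) is met at every outer iteration. The method used to meet it plays no role.

For $r=0$, convergence to the analytic center under strict complementarity goes back to McLinden [12]. Kojima, Mizuno and Noma [11] study trajectories of monotone complementarity problems whose infeasibility is proportional to $\mu$. Haeser, Hinder and Ye [9] show that this proportional rate keeps the multipliers bounded without Slater's condition, whereas other rates can make them diverge. For linear programs, Mizuno, Todd and Ye [13] describe the surface of centers obtained by varying the two parameters independently. To our knowledge, the thresholds above have not appeared before. They cannot be seen on linear or analytic data (see the end of Section 4). The condition $\|r\|^2=o(\mu)$ does have a classical counterpart in the rule linking the noise level to the parameter in Tikhonov regularization [6].

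Gilbert, Gonzaga and Karas [7] give nonconvergent central paths with $C^\infty$ data, and Bolte and Pauwels [2] give one for a Legendre barrier. Our examples also alternate their behavior from one scale to the next, but they use the logarithmic barrier and satisfy strict complementarity. Convergence of the unrelaxed path for analytic data is proved in [14, 8]. Like [8], we use o-minimality. Since our data are only $C^\infty$, we apply it to polynomial models attached to the limit points.

Section 2 gathers the assumptions and tools, and Section 3 estimates the minimizers of (1.2). The sufficient conditions are proved in Section 4 and the counterexamples are built in Section 5. Section 6 treats infinitely differentiable data.

## 2 Background

Norms are Euclidean, and $C^{1,1}$ means differentiable with a Lipschitz gradient. The letter $C$ denotes positive constants whose value may change from line to line.

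**Assumptions 2.1** (i) The functions $f$ and $-c_i$ are convex and of class $C^{1,1}$ on $\mathbb R^n$, and $\ell(\cdot,\check\lambda)$ is strongly convex for some $\check\lambda$. (ii) Problem (1.1) has a Karush-Kuhn-Tucker (KKT) pair $(x^*,\hat\lambda)$ with $c(x^*)+\hat\lambda>0$.

By [1, Lemma 3.2], there is $\kappa_0>0$ such that $\ell(\cdot,\lambda)$ is strongly convex with modulus $\kappa_0\min(1,\lambda_1,\dots,\lambda_m)$ for all $\lambda>0$. By [1, Proposition 3.3], the solution set $\mathrm{opt}(P)$ is compact. The set $\mathrm{opt}(D)$ of multipliers is the same at every solution.

The sets $B:=\{i:c_i(x^*)>0\}$ and $N:=\{i:\hat\lambda_i>0\}$ partition $\{1,\dots,m\}$. The *analytic center* $\hat x$ is the maximizer of $\sum_{i\in B}\log c_i$ on $\mathrm{opt}(P)$. It is unique, since between two maximizers $f$ and all the $c_i$ would be constant, which strong convexity forbids. Under Slater's condition, $\mathrm{opt}(D)$ is compact and its analytic center is the maximizer of $\sum_{i\in N}\log\lambda_i$ on that set.

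Let $A$ be the Jacobian of $c_N$ at $\hat x$ and put $a(x):=A(x-\hat x)$. Since $\nabla f(\hat x)=A^\top\hat\lambda_N$, we can write

$$f=f(\hat x)+\hat\lambda_N^\top a+\phi_0,\qquad c_i=a_i-\phi_i\quad(i\in N). \tag{2.1}$$

The remainders $\phi_i$, $i\in\{0\}\cup N$, are convex and nonnegative, and $\phi_i(\hat x+u)\le C\|u\|^2$. On $\mathrm{opt}(P)$ we have $a_i\ge\phi_i\ge0$ and $\hat\lambda_N^\top a+\phi_0=0$. Hence $a$ and all the $\phi_i$ vanish on $\mathrm{opt}(P)$.

We shall use Hoffman's bound [10]: if the system $Au\ge b$ is consistent, then every $u_0$ lies within distance $C\|(b-Au_0)^+\|$ of a solution, where $C$ depends only on $A$. The following standard fact identifies the limits in our examples.

**Lemma 2.2** *Let $\Psi_k$ be convex functions with values in $\mathbb R\cup\{+\infty\}$, and let $p_k$ minimize $\Psi_k$. Suppose that $\Psi_k$ converges pointwise on an open convex set $U$ to a finite strictly convex function having a minimizer $p\in U$. Then $p_k\to p$.*

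**Proof.** For large $k$, $\Psi_k$ is finite on a fixed cube around $p$, and the convergence is uniform near $p$ [15, Theorem 10.8]. On any small sphere centered at $p$, we thus eventually have $\Psi_k>\Psi_k(p)$. By convexity, $p_k$ then lies inside that sphere. □

A function is called *tame* if its graph can be defined from real constants, sums, products, the exponential and inequalities, using logical connectives and quantifiers over $\mathbb R$. Real powers and the logarithm are tame, and tameness is preserved by composition and partial minimization. Section 6 relies on two facts about a function $g:\,]0,t_0[\,\to\mathbb R$.

- **(T1)** If $g$ is tame, it has a limit in $[-\infty,+\infty]$ at $0$. This follows from Wilkie's theorem [17] and the monotonicity theorem (see [5]).
- **(T2)** If $g$ is semialgebraic, then either $g=0$ near $0$, or $g(t)/t^b$ has a finite nonzero limit at $0$ for some rational $b$ (see [5]).

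## 3 The relaxed barrier problem

We treat two situations together: positive relaxations, and arbitrary relaxations under Slater's condition.

**Assumption 3.1** The tolerances satisfy $\epsilon_l^j=o(\mu^j)$ and $\epsilon_c^j=o(\mu^j)$, and one of the following holds:

- **(R)** $r^j>0$ and $\epsilon_s^j=o\big(\mu^j\min_ir_i^j/M^j\big)$;
- **(S)** $c(\check x)>0$ for some $\check x$, and $\epsilon_s^j=o(\mu^j)$.

For $r^j=\rho^jd$, the requirement in (R) is $\epsilon_s^j=o(\min(\mu^j,\rho^j))$. By *outer iterates* we mean any sequence satisfying (1.3) with such tolerances.

### 3.1 Central points

For large $j$, the relaxed constraints are strictly feasible, so $F$ has a unique minimizer [1, Proposition 3.4]. We call it the *central point* and denote it by $x$. We also put

$$w:=c(x)+r,\qquad\lambda_i:=\mu/w_i.$$

The index $j$ is omitted from these quantities and from $\mu,r,M,\nu$, while the outer iterates keep it. All estimates are for large $j$.

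The point $x$ minimizes $\ell(\cdot,\lambda)$. Since $\lambda^\top w=m\mu$, this can be written

$$f(x)+\lambda^\top(c(x')+r)\le f(x')+m\mu\qquad\text{for all }x'\in\mathbb R^n. \tag{3.1}$$

**Lemma 3.2** *Under Assumptions 2.1 and 3.1, the central points are bounded and their limit points lie in $\mathrm{opt}(P)$. The quantities $a(x)$, $\phi_i(x)$ and $\lambda_B$ are $O(M)$. Moreover, $\lambda_i=O(M/r_i)$ in case (R), and $\lambda=O(1)$ in case (S). Finally, there is $\kappa>0$, independent of $j$, such that*

$$F(x')-F(x)\ \ge\ \frac{\ell(x',\lambda)-\ell(x,\lambda)}{\mu}\ \ge\ \kappa\|x'-x\|^2\qquad\text{for all }x'. \tag{3.2}$$

**Proof.** By (2.1),

$$f(x)-f(\hat x)=\phi_0(x)+\sum_{i\in N}\hat\lambda_i\big(w_i+\phi_i(x)\big)-\hat\lambda^\top r\ \ge\ -\hat\lambda^\top r. \tag{3.3}$$

In case (S), this and (3.1) with $x'=\check x$ show that $\lambda$ is bounded. In both cases, (3.1) with $x'=\hat x$ gives

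$$\phi_0(x)+\sum_{i\in N}\hat\lambda_i\big(w_i+\phi_i(x)\big)+\lambda_B^\top c_B(\hat x)+\lambda^\top r\le\hat\lambda^\top r+m\mu=O(M).$$

In case (R), all the terms on the left are nonnegative. In case (S), the only exception is $\lambda^\top r$, which is $O(M)$. The bounds on $\phi_i(x)$ and on the multipliers follow, as well as $w_N=O(M)$. Hence $a_i(x)=w_i+\phi_i(x)-r_i=O(M)$ and $f(x)=f(\hat x)+O(M)$.

Since $c(x)>-r$, the strongly convex function $\ell(\cdot,e)$ is bounded above at the central points, which are therefore bounded. Their limit points are feasible and optimal.

The first inequality in (3.2) follows from the concavity of the logarithm. The second holds because $w$ is bounded, so that $\lambda_i\ge\mu/C$ and $\ell(\cdot,\lambda)$ is strongly convex with a modulus proportional to $\mu$. □

The next inequality refines the one used by McLinden [12] and in [1]. Instead of comparing $x$ with $\hat x$, we compare it with a nearby point having the same linear part $a(x)$. Such corrected test points are familiar in perturbation analysis [3]. Let

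$$E:=\phi_0+\sum_{i\in N}\lambda_i\phi_i,$$

so that

$$\ell(\cdot,\lambda)=f(\hat x)+(\hat\lambda_N-\lambda_N)^\top a+E-\lambda_B^\top c_B. \tag{3.4}$$

**Lemma 3.3** *Under Assumptions 2.1 and 3.1,*

$$\frac{E(x)}\mu+\sum_{i\in B}\frac{c_i(\hat x)+o(1)}{w_i}\ \le\ |B|+C\,(1+\|\lambda_N\|)\frac{M^2}\mu. \tag{3.5}$$

**Proof.** Let $u_0$ be the least norm solution of $Au=a(x)$. Then $u_0=O(M)$, and $x':=\hat x+u_0$ satisfies $a(x')=a(x)$. By (3.4), the inequality $\ell(x,\lambda)\le\ell(x',\lambda)$ becomes

$$E(x)+\sum_{i\in B}\lambda_i\big(c_i(x')+r_i\big)\le|B|\mu+E(x').$$

Divide by $\mu$ and use $\phi_i(x')\le CM^2$. □

### 3.2 Outer iterates

The following proposition allows us to work with central points in the rest of the paper.

**Proposition 3.4** *Under Assumptions 2.1 and 3.1, any outer iterates satisfy $x^j-x\to0$ and $\lambda_i^j/\lambda_i\to1$ for all $i$.*

**Proof.** Put $v^j:=c(x^j)+s^j$ and $v:=c(x)+s^j$. By (1.3), $\lambda_i^jv_i^j=(1+o(1))\mu$. By Lemma 3.2 and the condition on $\epsilon_s^j$,

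$$\lambda_iv_i=\mu+\lambda_i(s_i^j-r_i)=(1+o(1))\mu.$$

In particular $v>0$. Convexity gives $\ell(x,\lambda^j)\ge\ell(x^j,\lambda^j)-\epsilon_l^j\|x^j-x\|$. Adding the second inequality of (3.2) with $x'=x^j$, we obtain

$$\begin{aligned}\kappa\mu\|x^j-x\|^2-\epsilon_l^j\|x^j-x\|&\le(\lambda^j-\lambda)^\top(v^j-v)\\&=\sum_i\Big(\sqrt{\lambda_i^jv_i^j}-\sqrt{\lambda_iv_i}\Big)^2-\sum_i\Big(\sqrt{\lambda_i^jv_i}-\sqrt{\lambda_iv_i^j}\Big)^2.\end{aligned}$$

The first sum is $o(\mu)$. Hence $x^j-x\to0$, and the second sum is also $o(\mu)$. With $t_i:=\lambda_i^j/\lambda_i$, the latter fact means that $(1+o(1))\sqrt{t_i}-(1+o(1))/\sqrt{t_i}\to0$. Therefore $t_i\to1$. □

## 4 Convergence to the analytic center

By Lemma 3.3, it remains to bound $\lambda_N$. The bound of Lemma 3.2 is too weak when the components of $r$ have different orders of magnitude, and we improve it with Hoffman's bound.

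**Theorem 4.1** *Suppose that Assumptions 2.1 and 3.1(R) hold and that $(M^j)^2=o(\nu^j)$. Then any outer iterates satisfy $x^j\to\hat x$.*

**Proof.** The system $Au\ge\nu e-r_N$ has the solution $u=0$. The vector $u_0$ from the proof of Lemma 3.3 satisfies $(Au_0)_i+r_i=w_i+\phi_i(x)>0$, so it violates each inequality of the system by at most $\nu$. Hence the system has a solution $u_1$ with $\|u_1-u_0\|\le C\nu$. In particular $u_1=O(M)$.

Let $x':=\hat x+u_1$. Then $c_B(x')+r_B>0$ and, by (2.1),

$$c_i(x')+r_i\ge\nu-CM^2\ge\nu/2\quad(i\in N),\qquad f(x')-f(x)\le C\nu+CM^2\le C\mu.$$

Inequality (3.1) now gives $\|\lambda_N\|\le C\mu/\nu$. The last term of (3.5) is thus $O(M^2/\nu)$ and tends to zero.

Let $\bar x\in\mathrm{opt}(P)$ be a limit point of the central points. Since $E\ge0$, (3.5) shows that $c_B(\bar x)>0$ and that

$$\sum_{i\in B}\log\frac{c_i(\hat x)}{c_i(\bar x)}\le\sum_{i\in B}\Big(\frac{c_i(\hat x)}{c_i(\bar x)}-1\Big)\le0.$$

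Hence $\bar x=\hat x$, and Proposition 3.4 concludes the proof. □

Under Slater's condition we can also describe the multipliers. The next result contains the convergence of $(x^j,\lambda^j)$ stated in [1, Theorem 5.5]. It shows that the order $o(\mu)$ is needed only for the dual iterates, and only for the component of $r$ parallel to $\mathrm{opt}(D)$.

**Theorem 4.2** *Suppose that Assumptions 2.1 and 3.1(S) hold and that $\|r^j\|^2=o(\mu^j)$. Then any outer iterates satisfy $x^j\to\hat x$. Furthermore, $\lambda^j$ converges to the analytic center $\lambda^*$ of $\mathrm{opt}(D)$ if and only if*

$$\delta^\top r^j=o(\mu^j)\qquad\text{for all }\delta\in\mathrm{opt}(D)-\mathrm{opt}(D). \tag{4.1}$$

**Proof.** Here $\lambda$ is bounded and $M^2=o(\mu)$, so the last term of (3.5) tends to zero. As above, $x\to\hat x$. Returning to (3.5), we get $E(x)=o(\mu)$, hence $\phi_i(x)=o(w_i)$ and

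$$a_i(x)+r_i=(1+o(1))\,\mu/\lambda_i\qquad(i\in N).$$

Any $\delta$ as in (4.1) satisfies $\delta_B=0$ and $A^\top\delta_N=0$. Therefore

$$\frac{\delta^\top r}\mu=\sum_{i\in N}(1+o(1))\frac{\delta_i}{\lambda_i}. \tag{4.2}$$

If $\lambda\to\lambda^*$, the right-hand side tends to $\sum_{i\in N}\delta_i/\lambda_i^*$, which is zero by the optimality of $\lambda^*$.

Conversely, assume (4.1) and let $\bar\lambda$ be a limit point of $\lambda$. It belongs to $\mathrm{opt}(D)$. Take $\delta=\lambda^*-\bar\lambda$ in (4.2). A term with $\bar\lambda_i=0$ would tend to $+\infty$, while the terms with $\bar\lambda_i>0$ stay bounded. Hence $\bar\lambda_N>0$ and $\sum_{i\in N}(\lambda_i^*/\bar\lambda_i-1)=0$. It follows that $\sum_{i\in N}\log(\lambda_i^*/\bar\lambda_i)\le0$, so $\bar\lambda=\lambda^*$. Proposition 3.4 transfers the conclusions to the outer iterates. □

For real analytic data, no condition on the rates is needed for primal convergence, for the same reason as when $r=0$ (see [14]). A convex analytic function that is constant on a segment is constant on every parallel line. If $\bar x$ is a limit point, translating $x$ by $\hat x-\bar x$ thus changes neither $f$ nor $c_N$. The inequality $F(x)\le F(x+\hat x-\bar x)$ then yields $\bar x=\hat x$ in the limit.

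## 5 Counterexamples

Section 5.1 builds a convex function that favors one side of the optimal set at some scales and the other side at others. In Section 5.2 it is used to show that Theorems 4.1 and 4.2 are exact. Section 5.3 gives further examples with $C^\infty$ data.

### 5.1 Two constructions

Fix a convex $C^\infty$ function $\eta:\mathbb R\to\mathbb R$ with $\eta=0$ on $]-\infty,0]$ and $\eta'=1$ on $[1/8,+\infty[$. Then $0\le\eta(t)\le t^+$.

In every example, each constraint that is not specified is $1-\|x\|^2\ge0$, and $p\ge1$ denotes the number of these *ball constraints*. They make the Lagrangian strongly convex and confine the domain of $F$ to $\{\|x\|^2<2\}$ for large $j$. By the next lemma, it is enough to define the other functions for $\|x\|<2$.

**Lemma 5.1** *Let $g$ be convex on $\{\|x\|<2\}$ and of class $C^{1,1}$ or $C^q$, $2\le q\le\infty$. Then $g$ coincides on $\{\|x\|^2\le2\}$ with a convex function on $\mathbb R^n$ of the same class, whose gradient is globally Lipschitz.*

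**Proof.** Let $\chi$ be a $C^\infty$ function equal to $1$ for $\|x\|\le1.6$ and to $0$ for $\|x\|\ge1.8$. Let $L$ be a Lipschitz constant of $\nabla(\chi g)$, and consider $\chi g+L\,\eta(\|x\|^2-2)$. On $\{\|x\|<1.6\}$, both terms are convex. On $\{\|x\|>1.5\}$, the second term has Hessian $2LI$. The sum is thus locally convex everywhere, hence convex. □

**Lemma 5.2** *Let $Y_k\ne0$ and $\beta_k>0$, $k\ge1$, satisfy*

$$|Y_{k+1}|\le\frac{|Y_k|}{k+3},\qquad\beta_k=O(Y_k^2),\qquad\sum_{l>k}\frac{\beta_l}{|Y_l|}=O(\beta_k). \tag{5.1}$$

*For $|\xi|<2$ and $y\in\mathbb R$, define*

$$h(\xi,y):=\sum_{k\ge1}\beta_k\,\eta\Big(\frac y{Y_k}-\frac12+(-1)^k\frac\xi8\Big).$$

*Then $h$ is convex, nonnegative and of class $C^{1,1}$, and $h(\xi,0)=0$. It is of class $C^q$ if $\sum_k\beta_k|Y_k|^{-q}<\infty$. Moreover, if $y_k/Y_k\to t\in\mathbb R$, then*

$$\frac{h(\xi,y_k)}{\beta_k}-\eta\Big(t-\frac12+(-1)^k\frac\xi8\Big)\to0. \tag{5.2}$$

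**Proof.** The $k$th term is convex, is at most $\beta_k|y|/|Y_k|$, and vanishes when $|y|\le|Y_k|/4$. Its derivatives of order $q\ge1$ are uniformly $O(\beta_k|Y_k|^{-q})$. This proves that $h$ is $C^1$, and gives the criterion for $C^q$.

The Hessian of the $k$th term is bounded independently of $k$, and vanishes unless $|Y_k|/4<|y|<|Y_k|$. These ranges are disjoint. The partial sums therefore have uniformly bounded Hessians, and $h$ is $C^{1,1}$.

At $(\xi,y_k)$, the terms of index $l<k$ vanish for large $k$, because $Y_k/Y_{k-1}\to0$. The terms of index $l>k$ add up to $O(\beta_k|y_k|)=o(\beta_k)$. This gives (5.2). □

### 5.2 Necessity of the conditions

**Theorem 5.3** *Let $m\ge3$ and let a schedule be given.*

(i) *If $r^j>0$ and $(M^j)^2/\nu^j\not\to0$, there is a problem in two variables satisfying Assumptions 2.1 on which $\{x^j\}$ fails to converge, for any outer iterates with the tolerances (R). Its data can be taken of class $C^q$, $q\ge2$, if $\liminf\nu^j/(M^j)^q=0$, and of class $C^\infty$ if this holds for every $q$.*

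(ii) *If $\|r^j\|^2/\mu^j\not\to0$, there is a problem in two variables satisfying Assumptions 2.1 and Slater's condition on which $\{x^j\}$ fails to converge, for any outer iterates with the tolerances (S).*

**Proof.** Write $r_0:=\mu$. Along a subsequence, there are fixed indices $i_0\in\{0,\dots,m\}$ and $i_1\in\{1,\dots,m\}\setminus\{i_0\}$ such that

$$0<r_{i_0}=O(M^2),\qquad M=\max(\mu,|r_{i_1}|).$$

In (i), we take $r_{i_0}=\nu$, and in (ii), $i_0=0$. The choice $i_1\ne i_0$ is possible because $r_{i_0}=o(M)$.

We may assume that $(\mu,r_{i_1})/M$ converges. Its limit is nonzero, so we can fix $\gamma>0$ such that

$$Y:=\mu/\gamma-r_{i_1}$$

has exactly the order of $M$. Then $\mu/Y$ has a finite limit $\vartheta$. Extract indices $j_k$ such that the corresponding values $Y_k$ of $Y$ and $\beta_k$ of $r_{i_0}$ satisfy

$$|Y_{k+1}|\le\min\big(|Y_k|/(k+3),\ \beta_k\big).$$

Since $\beta_l/|Y_l|=O(|Y_l|)$, conditions (5.1) hold. Let $h$ be given by Lemma 5.2.

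Under the additional hypotheses in (i), we start from a subsequence on which $\nu=o(M^q)$, for the given $q$ or for all $q$. In the first case, we thin it so that $\sum_k\beta_k|Y_k|^{-q}<\infty$. In the second case, this series converges for every $q$. Thus $h$ has the stated smoothness.

The variables are $x=(\xi,y)$. For a constant $\varepsilon\in\,]0,1[$ to be fixed below, define

$$\begin{cases}f=\gamma y+\varepsilon h,\quad c_{i_1}=y&\text{if }i_0=0,\\ f=\gamma y,\quad c_{i_1}=y,\quad c_{i_0}=-\varepsilon h&\text{if }i_0\ne0.\end{cases}$$

The optimal set is $[-1,1]\times\{0\}$. Since $\nabla h(0)=0$, the origin is a strictly complementary KKT point, with $\hat\lambda_{i_1}=\gamma$ and, if $i_0\ne0$, $\hat\lambda_{i_0}=1$. Slater's condition holds when $i_0=0$.

At iteration $j_k$, substitute $y=Y_k+\mu\zeta$. Then $y+r_{i_1}=\mu(1+\gamma\zeta)/\gamma$ and $y/Y_k\to1+\vartheta\zeta$. Choose $\zeta_0>0$ with $\gamma\zeta_0<1$ and $|\vartheta|\zeta_0\le1/4$, and let $U:=\{|\xi|<1,\ |\zeta|<\zeta_0\}$. By (5.2), up to additive constants, $F$ converges on $U$, along even and odd $k$ respectively, to

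$$\Psi_\pm(\xi,\zeta)=\gamma\zeta-\log(1+\gamma\zeta)-p\log(1-\xi^2)+\Omega\Big(\varepsilon\,\eta\Big(\frac12+\vartheta\zeta\pm\frac\xi8\Big)\Big).$$

Here $\Omega(t)=t$ if $i_0=0$, and $\Omega(t)=-\log(1-t)$ otherwise.

On $U$, the argument of $\eta$ lies in $[1/8,7/8]$, so that $\eta'=1$ and $\eta<1$. The functions $\Psi_\pm$ are finite and strictly convex. As $\varepsilon\to0$, they tend uniformly to a strictly convex function minimized at the origin. We fix $\varepsilon$ so small that both have a minimizer in $U$. At that minimizer,

$$\frac{2p\,\xi}{1-\xi^2}=\mp\frac\varepsilon8\,\Omega',\qquad\text{with }\Omega'>0.$$

By Lemma 2.2, the coordinate $\xi$ of the central point has a negative limit along even $k$ and a positive limit along odd $k$. By Proposition 3.4, the same is true of the outer iterates. □

### 5.3 Smooth examples

The function $h$ above is in general not $C^\infty$, because its scales $Y_k$ are imposed by the schedule. When $\|r\|^2/\mu$ is unbounded, a third variable lets us choose the scales freely.

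**Theorem 5.4** *Let $m\ge3$ and let the schedule satisfy $\limsup\|r^j\|^2/\mu^j=\infty$. There is a problem in three variables, with $C^\infty$ data satisfying Assumptions 2.1 and Slater's condition, on which $\{x^j\}$ fails to converge for any outer iterates.*

**Proof.** After renumbering the constraints, we may assume that $\mu/r_1^2\to0$ along a subsequence. Put $Y_k:=1/(k+3)!$ and $\beta_0:=1$. Choose increasing indices $j_k$ at which

$$\beta_k:=4\mu/r_1^2\le Y_k^{k+1}\beta_{k-1}\qquad\text{and}\qquad|r_2|\le Y_k/k.$$

Then (5.1) holds and $h$ is $C^\infty$. Also, $h(\xi,z)\le|z|\sum_kY_k<1$ for $|z|<2$. With $x=(\xi,y,z)$, define

$$f=y+\frac{y^2}{2-h(\xi,z)},\qquad c_1=y,\qquad c_2=z.$$

The function $(y,t)\mapsto y^2/t$ is convex and nonincreasing in $t>0$, and $2-h$ is concave. Hence $f$ is convex. Slater's condition holds, and $(0,0,1/2)$ is a strictly complementary KKT point with multiplier $(1,0,\dots,0)$.

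At iteration $j_k$, substitute $y=-r_1+\mu\zeta$ and $z=Y_kt$. We have

$$\frac f\mu=\frac y\mu+\frac{y^2}{2\mu}+\frac{y^2}{r_1^2}\cdot\frac2{2-h}\cdot\frac h{\beta_k}.$$

The first two terms add up to a constant plus $\zeta+o(1)$. In the last term, $y^2/r_1^2\to1$ and $h\to0$. By (5.2), up to additive constants, $F$ converges along even and odd $k$ to

$$\zeta-\log\zeta+\eta\Big(t-\frac12\pm\frac\xi8\Big)-\log t-p\log(1-\xi^2)$$

on $\{|\xi|<1,\ \zeta>0,\ t>0\}$. This function is strictly convex. Its gradient vanishes where $\zeta=t=1$ and $2p\xi/(1-\xi^2)=\mp1/8$. We conclude with Lemma 2.2 and Proposition 3.4. □

Two explicit problems show that smoothness does not restore convergence to the center at either threshold.

**Proposition 5.5** *Let $m\ge3$ and $r^j=\rho^jd$, with $\rho^j>0$ and $d>0$. Suppose that either $\rho^2/\mu\to\tau\in\,]0,\infty[$, or $\sqrt\rho/\mu\to\tau\in[0,\infty[$. There is a problem in two variables, with $C^\infty$ data satisfying Assumptions 2.1, on which $x^j$ converges to a point other than $\hat x$ for any outer iterates. In the first case, it satisfies Slater's condition.*

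**Proof.** In the first case, take $f=y+y^2/(3+\xi)$ and $c_1=y$. With $y=-\rho d_1+\mu\zeta$, the function $F$ converges, up to additive constants, to

$$\zeta-\log\zeta+\frac{\tau d_1^2}{3+\xi}-p\log(1-\xi^2).$$

In the second case, take $f=y$, $c_1=y$ and $c_2=-y^2/(3+\xi)$. With $y=\sqrt\rho\,\zeta$, the limit is

$$\tau\zeta-\log\zeta-\log\Big(d_2-\frac{\zeta^2}{3+\xi}\Big)-p\log(1-\xi^2).$$

In both problems, $\mathrm{opt}(P)=[-1,1]\times\{0\}$ and $\hat x=0$. A strictly complementary multiplier is obtained by giving the value $1$ to the specified constraints. Each limit function is strictly convex and has compact level sets in its open domain, hence a unique minimizer. Its partial derivative in $\xi$ is negative for $\xi\le0$, so the minimizer has $\xi>0$. Lemma 2.2 and Proposition 3.4 apply. □

## 6 Infinitely differentiable data

We now show that, for relaxations $r=\rho(\mu)d$ with $\rho$ tame, Theorems 5.3 and 5.4 describe the only ways in which convergence can fail on $C^\infty$ data.

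The difficulty is that the central points may approach a limit point very slowly, along directions in which all the remainders $\phi_i$ are flat. Taylor polynomials at the limit point are then too inaccurate to describe them. We first show that the flat component of the displacement can be removed at negligible cost. We then compare the polynomial models attached to two limit points.

### 6.1 Flat directions

Let $\phi:\mathbb R^n\to[0,\infty[$ be convex and $C^\infty$, with $\phi(0)=0$. Its set of flat directions is

$$W_\phi:=\{v:\ \phi(tv)=O(|t|^q)\text{ as }t\to0,\text{ for every }q\}.$$

It is a subspace, because $2\phi(t(v+v'))\le\phi(2tv)+\phi(2tv')$. Points (i) and (ii) below are variants of familiar estimates for convex functions of finite type [4, 16]. Point (iii) is the one that allows flat directions to be removed.

**Lemma 6.1** *For every integer $K\ge2$, there is a constant $C$ for which (i) and (iii) hold whenever $\|u\|\le1$. Point (ii) holds as well.*

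(i) *$\phi(tu)\le Ct^2\big(\phi(u)+\|u\|^K\big)$ for $0\le t\le2$.*

(ii) *There is an integer $q\ge2$ such that $\phi(u)\ge\|u\|^q$ for all small $u\in W_\phi^\perp$.*

(iii) *$|\nabla\phi(u)^\top v|\le C\|v\|\big(\phi(u)+\|u\|^K\big)$ for all $v\in W_\phi$.*

**Proof.** Let $T=T_2+\dots+T_K$ be the Taylor polynomial of $\phi$ at $0$, where $T_k$ is homogeneous of degree $k$. For $\|u\|\le2$,

$$|\phi(u)-T(u)|\le C\|u\|^{K+1},\qquad\|\nabla\phi(u)-\nabla T(u)\|\le C\|u\|^K. \tag{6.1}$$

For $t\in[0,1]$, we have $0\le\phi(tu)\le\phi(u)$. The polynomial $t\mapsto T(tu)$ is thus bounded on $[0,1]$ by $\phi(u)+C\|u\|^{K+1}$. All norms on polynomials of degree at most $K$ are equivalent, so

$$\max_{k\le K}|T_k(u)|\le C\big(\phi(u)+\|u\|^{K+1}\big). \tag{6.2}$$

Point (i) follows from (6.1) and (6.2).

At each unit vector of $W_\phi^\perp$, some homogeneous term of the Taylor series is nonzero. By compactness, there are a degree $K$ and a constant $b>0$ such that $\max_{k\le K}|T_k(u)|\ge b\|u\|^K$ for all $u\in W_\phi^\perp$ with $\|u\|\le1$. Inequality (6.2) for this degree gives (ii) with $q=K+1$.

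For (iii), let $K$ be arbitrary again. It suffices to consider a fixed vector $v$ of a basis of $W_\phi$. For $0<\sigma\le1$, convexity gives

$$\pm\sigma\nabla\phi(u)^\top v\le\phi(u\pm\sigma v)\le\tfrac12\phi(2u)+\tfrac12\phi(\pm2\sigma v).$$

Let $\varepsilon>0$, $u\neq0$ and $\sigma=\|u\|^\varepsilon$. Since $v$ is flat, the last term is at most $C_\varepsilon\|u\|^K$. With (i), we obtain

$$|\nabla\phi(u)^\top v|\le C_\varepsilon\|u\|^{-\varepsilon}\big(\phi(u)+\|u\|^K\big).$$

By (6.1), the semialgebraic function

$$Q(t):=\max_{\|u\|=t}\frac{|\nabla T(u)^\top v|}{|T(u)|+t^K},\qquad0<t\le1,$$

is therefore $O(t^{-\varepsilon})$ for every $\varepsilon>0$. By (T2), it is bounded. Using (6.1) once more gives (iii). □

Since $\phi(u+v)\ge\phi(u)+\nabla\phi(u)^\top v$, point (iii) implies that, for every $K\ge2$,

$$\phi(u)\le(1+o(1))\,\phi(u+v)+\|u\|^K\qquad\text{as }u\to0,\ v\to0,\ v\in W_\phi. \tag{6.3}$$

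**Proposition 6.2** *Suppose that Assumptions 2.1 hold with $C^\infty$ data. Let $r^j=\rho^jd$ with $\rho^j>0$ and $d>0$, where $\rho^2=O(\mu)$ and $\mu^\theta=O(\rho)$ for some $\theta\ge1$. Suppose that the central points converge to $\bar x$. Then $w_i\ge\mu^\theta/C$ for all $i$, and there are $\alpha>0$ and vectors $u=u^j$ such that*

$$\|u\|\le\mu^\alpha,\qquad f(\bar x+u)\le f(x)+o(\mu),\qquad c_i(\bar x+u)+r_i\ge(1-o(1))\,w_i\quad(1\le i\le m). \tag{6.4}$$

**Proof.** By Lemma 3.2, $\lambda_i\le C(1+\mu/\rho)\le C\mu^{1-\theta}$, which is the bound on $w_i$.

Consider the indices $j$ with $\rho\ge\mu$. There $\lambda=O(1)$ and $M^2=O(\mu)$, so (3.5) gives $E(x)=O(\mu)$ and $\lambda_B=O(\mu)$. For the indices with $\rho<\mu$, Lemma 3.2 gives $\lambda_B=O(\mu)$ directly. In particular, $c_B(\bar x)>0$.

We next define $u$. The function

$$\Phi(u):=\|Au\|^2+\sum_{i\in\{0\}\cup N}\phi_i(\bar x+u)$$

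is convex, nonnegative and $C^\infty$, and vanishes at $0$. Write $x-\bar x=u+v$, with $v\in W_\Phi$ and $u\in W_\Phi^\perp$. Both components tend to zero. The vector $v$ is flat for each $\phi_i(\bar x+\cdot)$, and $Av=0$. Hence $a(\bar x+tu)=t\,a(x)$ for all $t$.

By Lemma 3.2, $\Phi(u+v)=O(M)=O(\sqrt\mu)$. Lemma 6.1(ii) and (6.3), applied to $\Phi$ with $K=q+1$, give $\|u\|^q=O(\sqrt\mu)$. Thus $\|u\|\le\mu^\alpha$ with $\alpha:=1/(3q)$. Now fix $K$ with $\alpha K>\theta$. By (6.3),

$$\phi_i(\bar x+u)\le(1+o(1))\,\phi_i(x)+o(\mu^\theta)\qquad(i\in\{0\}\cup N). \tag{6.5}$$

Let us show that $E(x)=O(\mu)$ also for the indices with $\rho<\mu$. Fix $t\in\,]0,1[$ with $Ct\le1/4$, where $C$ is a common constant in Lemma 6.1(i) for the functions $\phi_i(\bar x+\cdot)$. Put $x':=\bar x+tu$. By that lemma, (6.5) and $(1+\|\lambda\|)\mu^\theta=O(\mu)$,

$$E(x')\le\tfrac t2E(x)+o(\mu).$$

The function $G:=f-f(\hat x)-\lambda_N^\top c_N=(\hat\lambda_N-\lambda_N)^\top a+E$ therefore satisfies

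$$G(x')\le t\,G(x)-\tfrac t2E(x)+o(\mu).$$

On the other hand, $G(x)\le G(x')+O(\mu)$, because $x$ minimizes $\ell(\cdot,\lambda)$ and $\lambda_B=O(\mu)$. Also, by (3.3) and $r>0$, we have $G(x)\ge-\hat\lambda^\top r-m\mu\ge-C\mu$. Hence

$$\tfrac t2E(x)\le-(1-t)G(x)+O(\mu)\le C\mu.$$

In all cases, then, $\phi_0(x)=O(\mu)$ and $\phi_i(x)=O(w_i)$ for $i\in N$. So (6.5) becomes

$$\phi_0(\bar x+u)\le\phi_0(x)+o(\mu),\qquad\phi_i(\bar x+u)\le\phi_i(x)+o(w_i).$$

Since $a(\bar x+u)=a(x)$, the decomposition (2.1) gives (6.4) for $f$ and for $i\in N$. For $i\in B$, it follows from continuity and $c_B(\bar x)>0$. □

### 6.2 Convergence of the outer iterates

**Theorem 6.3** *Suppose that Assumptions 2.1 and 3.1(R) hold with $C^\infty$ data. Let $r^j=\rho(\mu^j)d$, where $d>0$ and $\rho$ is a positive tame function such that, as $\mu\to0$,*

$$\rho(\mu)=O(\sqrt\mu)\qquad\text{and}\qquad\mu^\theta=O(\rho(\mu))\ \text{ for some }\theta. \tag{6.6}$$

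*Then, for any outer iterates, $x^j$ converges to a solution of (1.1). This solution does not depend on the sequence $\{\mu^j\}$.*

**Proof.** We may take $\theta\ge1$. Denote by $F_\mu$ and $x_\mu$ the function (1.2) and its minimizer for $r=\rho(\mu)d$. The estimates of Lemma 3.2 hold along every sequence $\mu\to0$, hence for all small $\mu$. It suffices to prove that $x_\mu$ has a single limit point as $\mu\to0$.

Let $x_{\mu_k}\to\bar x$ with $\mu_k\to0$, and let $\alpha$ be given by Proposition 6.2. Let $\tilde f$ and $\tilde c_i$ be Taylor polynomials of $f(\bar x+\cdot)$ and $c_i(\bar x+\cdot)$ at $0$. We take their degree so large that, for small $\mu$, their errors on $\{\|u\|\le\mu^\alpha\}$ are at most $\mu^{\theta+1}$. Define

$$V(\mu):=\inf_{\|u\|\le\mu^\alpha}\left\{\frac{\tilde f(u)+\mu^{\theta+1}}\mu-\sum_{i=1}^m\log\big(\tilde c_i(u)+\rho(\mu)d_i-\mu^{\theta+1}\big)\right\},$$

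where $u$ is restricted to the points at which the logarithms are defined. By (6.6), $u=0$ is such a point for small $\mu$.

The expression in braces is at least $F_\mu(\bar x+u)$. Thus $V$ is finite and, by (3.2),

$$V(\mu)\ge F_\mu(x_\mu)+\kappa\Big[\big(\|x_\mu-\bar x\|-\mu^\alpha\big)^+\Big]^2\qquad\text{for all small }\mu. \tag{6.7}$$

Along $\{\mu_k\}$, we can insert the vectors $u$ of Proposition 6.2. Since $\mu^{\theta+1}=o(w_i)$, this gives

$$V(\mu_k)\le F_{\mu_k}(x_{\mu_k})+o(1). \tag{6.8}$$

Finally, $V$ is tame, although $f$ and $c$ need not be.

Let $\bar x'$ be a second limit point, reached along $\{\mu_k'\}$, and let $V'$ be the associated function. Combining (6.7) for one point with (6.8) for the other, we obtain

$$\limsup_k\,(V-V')(\mu_k)\le-\kappa\|\bar x-\bar x'\|^2,\qquad\liminf_k\,(V-V')(\mu_k')\ge\kappa\|\bar x-\bar x'\|^2.$$

By (T1), $V-V'$ has a limit at $0$. Hence $\bar x=\bar x'$, and Proposition 3.4 concludes the proof. □

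Together with the counterexamples, this completes the classification.

**Corollary 6.4** *Let $m\ge3$ and $r^j=\rho(\mu^j)d$, where $d>0$ and $\rho$ is a positive tame function tending to zero at $0$. Consider outer iterates with the tolerances (R), on problems with $C^\infty$ data satisfying Assumptions 2.1.*

(i) *The sequence $\{x^j\}$ converges on every such problem if and only if (6.6) holds.*

(ii) *It converges to the analytic center on every such problem if and only if $\rho(\mu)^2=o(\mu)$ and $\mu^2=o(\rho(\mu))$.*

**Proof.** Sufficiency follows from Theorems 6.3 and 4.1. For necessity, note that all the ratios $\rho(\mu)/\mu^\theta$ have limits, by (T1).

If the first condition in (6.6) fails, then $\rho^2/\mu\to\infty$ and Theorem 5.4 applies. If the second fails, then $\rho=o(\mu^q)$ for every $q$, and Theorem 5.3(i) provides a $C^\infty$ example. This proves (i).

If the conditions in (ii) fail, then either $\rho^2/\mu\to\infty$, and Theorem 5.4 applies, or one of the two cases of Proposition 5.5 occurs. □

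No fixed finite order of differentiability can replace $C^\infty$ in Theorem 6.3. Indeed, for $\rho(\mu)=\mu^\theta$ with $\theta>q\ge2$, Theorem 5.3(i) gives a nonconvergent example of class $C^q$. We have not determined the exact range of convergence for $C^q$ data with $2\le q<\infty$, nor for $C^\infty$ data when the components of $r$ vanish at different rates.
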